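# Chained Multi-fidelity Replay (CMR): The Optimal Use of a Memory Budget for Latent and Raw Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

A replay memory of fixed size can hold a few raw samples, many compact latent codes, or a mixture of the two. Which choice is best, and whether a different kind of memory would be better, has mostly been decided by experiment. We answer both questions for the replay-gradient error, when the future model is unknown and its gradient is Lipschitz in the sample. For every compact metric sample space and every budget of $B$ bits, we determine the smallest error that any memory can achieve, up to universal constant factors in the error and in $B$. The answer is a shifted and truncated generic chaining functional plus a volume term. It is attained in one pass by Chained Multi-fidelity Replay (CMR), which stores samples at $O(\log B)$ fidelities and replays each stored code against its own coarser version with opposite signs. Both features are necessary. On convex sample spaces with polynomial metric entropy, every fixed number of fidelities is polynomially suboptimal, and we find the exact exponents. On the same spaces, no scheme with nonnegative replay weights, including generative replay, beats the best single-fidelity reservoir by more than logarithmic factors.

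## 1 Introduction

Replay counters forgetting by letting a small memory stand in for past data. When samples are large, the budget is measured in bits, and the learner must decide how precisely to store each sample as well as which samples to store.

Mahanty, Jin, and Zeng [1] face this decision in hazard diagnosis, where one raw sample has about $2.5\times10^6$ values and its latent code has 64. Their method, CLAR, keeps a dual buffer: many latent codes for coverage, and a few raw samples because the encoder continues to change. They evaluate a buffer by its *replay-gradient error*, the mean-squared difference between the replayed gradient and the gradient of the past data. Their analysis fixes the encoder and compares two sampling rules at the same number of slots. Three questions about the dual buffer therefore remain.

(i) What is the smallest replay-gradient error that $B$ bits allow when the future model is unknown?

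(ii) Are two fidelities better than one, and are two enough?

(iii) How should samples of different fidelities be combined?

We answer these questions without restricting the form of the memory or the order of the stream. Our contributions are as follows.

- We characterize the optimal replay-gradient error on every compact metric space, with no logarithmic gap (Theorem 1). The lower bound covers all $B$-bit memories, including sketches and stored models.
- We attain this error with CMR, a one-pass buffer with a deterministic memory bound.
- For spaces with polynomial metric entropy, we find the error exponent of the best buffer with $K$ fidelities (Theorem 2). Each added fidelity gives a polynomial improvement.
- When such a space is convex, we prove that the entire polynomial improvement requires negative weights (Theorem 3).

Section 2 discusses earlier work, Section 3 defines the problem and CMR, Section 4 states the results, and Section 5 concludes.

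## 2 Related Work

### 2.1 Compressed and Latent Replay

Reservoir sampling [2] and its class-balanced version [3] decide which samples to keep. Latent replay [4, 5] reduces the cost of each sample, and generative replay [6] replaces the samples by a model. Caccia et al. [7] store samples at several learned compression levels. Wang et al. [8] document a trade-off between quality and quantity and give a rule for choosing one quality. These works do not determine the best error attainable under a bit budget.

### 2.2 Multilevel Estimation and Communication

Estimating a mean from many coarse terms and a few fine corrections is the multilevel Monte Carlo method of Heinrich [9] and Giles [10]. CMR uses their telescoping sum. Creutzig et al. [11] prove its near-optimality for Lipschitz functionals of Gaussian measures and diffusions, with cost charged to function evaluations. Such bounds do not constrain a memory that may be any function of the data.

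Our problem is an instance of one-way distributed estimation, studied by Gopalan et al. [12]. They show, for example, that estimating the average of an $n$-bit parity to accuracy $\delta$ requires $\Omega(n/\delta^2)$ bits, so plain sampling is optimal for parities. That problem has a single scale. Our difficulty is to determine how the costs of many scales combine in an arbitrary, possibly inhomogeneous, space.

### 2.3 Chaining and Convex Hulls

Sampling along a chain of nets also underlies the entropy bounds for convex hulls of Carl, Kyrezi, and Pajor [13]; see [14] for refinements. Gao [15] showed that an extra logarithm can be necessary in the critical case. These results assume a decay rate for the covering numbers and are sharp for the worst set with that rate. The same rates appear in Corollary 1(b, c). Theorem 1 is sharp for each individual space, which no bound based on covering numbers alone can be.

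Our functional modifies Talagrand's $\gamma_2$, and Lemma 4 is a truncated form of his partitioning argument [16]. The new steps in the lower bound are a direct-sum inequality for forests (Lemma 3) and the extraction of such a forest from any metric space (Lemma 5).

## 3 Methodology

### 3.1 Problem Setting

*Samples and gradients.* As in [1], we treat the memory of one class. Samples lie in a compact metric space $(\mathcal X,\rho)$ with at least two points and arrive as an arbitrary stream $x_1,\dots,x_N$. A later model has a per-sample gradient $g$, which we take to be any 1-Lipschitz map from $\mathcal X$ to a real Hilbert space. The encoder of that model may have changed arbitrarily, subject to this condition. Joint training would use $\bar g=N^{-1}\sum_i g(x_i)$.

*Memory schemes.* A $B$-bit scheme computes a memory $\mathcal M\in\{0,1\}^B$ from the stream and a random seed $\omega$. It later computes an estimate $\hat g$ from $(\mathcal M,N,\omega,g)$. Its replay-gradient error is
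$$\mathcal E=\sup_{N,\;x_1,\dots,x_N,\;g}\mathbb E_\omega\|\hat g-\bar g\|^2 .$$
Let $\mathcal E^\star(B)$ be the infimum over all $B$-bit schemes.

*Notation.* Logarithms are binary. The symbols $c,C$ denote positive universal constants, and $\mathrm{Ball}(x,r)$ is a closed ball. Let $\varepsilon_k$ be the smallest radius at which $k$ balls cover $\mathcal X$. Throughout, $m=16^L$ with an integer $L\ge1$. Define
$$\gamma_m=\min_{T_0,\dots,T_L}\ \max_{x\in\mathcal X}\ \sum_{l=0}^{L}4^l\rho(x,T_l),\qquad T_l\subset\mathcal X,\quad |T_l|\le m\,2^{16^l},\tag{3.1}$$
$$\beta_m=\max_{1\le k\le m}\frac{(2^{-m}\varepsilon_1\cdots\varepsilon_k)^{1/k}}{\sqrt k},\qquad \Gamma(m)=\beta_m^2+\frac{\gamma_m^2}{m}.\tag{3.2}$$
The minima are attained by compactness. One may view $T_l$ as the decoder range of an autoencoder with $\log m+16^l$ latent bits. Then $\gamma_m$ adds up the reconstruction errors of a sample, each weighted by the square root of the code length in excess of $\log m$.

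### 3.2 Overview of CMR

CMR quantizes each sample through a chain of increasingly coarse codebooks. Each link of the chain has its own buffer, called a *tier*. A gate favors the links along which the reconstruction changes most, so the tier sizes adapt to the stream. At replay, a stored code contributes its gradient minus the gradient of its next coarser version.

### 3.3 Codebooks and Gates

Let $T_0,\dots,T_L$ attain (3.1). For $-4L-1\le l<0$, let $T_l$ be an optimal cover with at most $m2^{l+1}$ points. The coarsest codebook is a single point $y_\circ$.

Let $p_l$ map each point of $T_l$ to a nearest point of $T_{l-1}$. The *chain* of a sample $x$ starts at a nearest point $y_L\in T_L$ and continues with $y_{l-1}=p_l(y_l)$.

Tier $l$, for $-4L\le l\le L$, has an integer gate $a_l$ and a weight cap $w_l\in\{1,2,4,\dots\}$.

- For a *fine tier*, $l\ge1$, the cap is the least power of two that is at least $16^lN$, and
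$$a_l(y)=\Big\lceil\frac{m\,4^l\rho(y,p_l(y))}{6\gamma_m}\Big\rceil .$$
If $\gamma_m=0$, set $a_l=0$.
- For a *coarse tier*, $l\le0$, put $k=m2^l$ and $n_k=1+\lfloor m\varepsilon_k^2/(k\beta_m^2)\rfloor$. The cap is the least power of two that is at least $\max\{1,N/n_k\}$, and $a_l=1$.

### 3.4 Buffer Update and Replay

A *token* is a codeword with an integer weight. Tier $l$ holds an unordered multiset of full tokens of weight $w_l$, and at most one partial token of smaller weight. To *merge* $(y,a)$ and $(y',b)$, replace them by $(y,a+b)$ with probability $a/(a+b)$, and by $(y',a+b)$ otherwise. Similar merges are used in quantile sketches [17].

**Algorithm 1: CMR buffer update for one arrival**

1. Increase $N$ by one and compute the chain $(y_l)$ of the new sample.
2. In each tier whose cap has doubled, merge the previously full tokens in pairs. Merge a leftover token into the partial token, treating a missing partial token as having weight zero.
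3. In each tier, merge $a_l(y_l)$ copies of $(y_l,1)$ into the partial token, one at a time. Whenever its weight reaches $w_l$, it becomes full.

At the end of the stream, each fine partial token of weight $r$ is made full with probability $r/w_l$ and is deleted otherwise. The replay gradient is
$$\hat g=g(y_\circ)+\frac1N\sum_{l=-4L}^{L}\ \sum_{(y,w)\text{ in tier }l}w\,\frac{g(y)-g(p_l(y))}{a_l(y)}.\tag{3.3}$$

## 4 Theoretical Analysis of CMR

All proofs are in the Appendix.

### 4.1 Memory Budget

**Proposition 1 (Memory).** On every stream and for all random choices, the final state of CMR fits in $Cm$ bits. During the pass, the state consists of at most $Cm$ bits and $L+1$ integer counters, each at most $2mN$.

### 4.2 Optimal Replay-Gradient Error

**Theorem 1 (Optimal error).** For every compact metric space $\mathcal X$ and every $m=16^L$:

(a) CMR satisfies $\mathcal E\le 8\beta_m^2+433\,\gamma_m^2/m$.

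(b) Every scheme with $B\le m/192$ bits satisfies $\mathcal E\ge c\,\Gamma(m)$, even if $g$ is restricted to be real-valued.

Consequently,
$$c\,\mathcal E^\star(\lceil Cm\rceil)\ \le\ \Gamma(m)\ \le\ C\,\mathcal E^\star(\lfloor m/192\rfloor).$$

Many classes of signals have polynomial metric entropy, meaning that
$$\varepsilon_k\asymp(\log 2k)^{-\alpha}\quad\text{for some }\alpha>0.\tag{4.1}$$
In words, $b$ bits reconstruct a sample to accuracy about $b^{-\alpha}$. In statements under (4.1), implied constants may depend on $\alpha$, on the constants in (4.1), and on the number $K$ of tiers.

**Corollary 1 (Explicit rates).** Let $B\ge2$.

(a) For the unit ball of any $D$-dimensional normed space, $\mathcal E^\star(B)\asymp B^{-2/D}\min\{1,D/B\}$, with universal constants.

(b) Under (4.1), $\mathcal E^\star(B)\asymp B^{-2\alpha}$ if $\alpha<1/2$, and $\mathcal E^\star(B)\asymp B^{-1}(\log B)^{1-2\alpha}$ if $\alpha>1/2$.

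(c) There are two spaces satisfying (4.1) with $\alpha=1/2$ whose optimal errors have orders $B^{-1}\log^2B$ and $B^{-1}$.

### 4.3 Number of Tiers and Sign of the Weights

A *$K$-tier scheme* has fixed codebooks $U_1,\dots,U_K\subset\mathcal X$, with $|U_i|\le2^{b_i}$ and $1\le b_1\le\dots\le b_K\le B$. The triple $(\mathcal M,N,\omega)$ selects at most $B/b_i$ points of each $U_i$, and $\hat g$ depends on $g$ only through its values at these points. This includes every buffer that stores $n_i$ codewords of $U_i$ with $\sum n_ib_i\le B$ and may re-encode them more coarsely. The selection rule and the weights are arbitrary.

**Theorem 2 (Value of each tier).** Assume (4.1), fix $K\ge1$, and let $S_K=\sum_{j=0}^K(2\alpha)^j$. Up to powers of $\log B$, the smallest error of a $K$-tier scheme is
$$B^{-1+1/S_K}.$$

The exponent $1-1/S_K$ increases strictly with $K$. It tends to the optimal exponent $\min\{1,2\alpha\}$ without reaching it.

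A scheme is *nonnegative* if $\hat g=\int g\,d\hat\nu$ for a finite nonnegative measure $\hat\nu$ determined by $(\mathcal M,N,\omega)$. This includes nonnegative averages over any number of decoded buffers, distilled datasets, and unlimited sampling from a generative model stored in $B$ bits.

**Theorem 3 (Necessity of negative weights).** Let $\mathcal X$ be a compact convex subset of a normed space that satisfies (4.1). Up to powers of $\log B$, the smallest error of a nonnegative scheme is
$$B^{-2\alpha/(1+2\alpha)}.$$
A uniform reservoir with a single fidelity attains this rate.

### 4.4 Implications for Dual Buffers

*Time series.* The 1-Lipschitz signals from $[0,1]$ to $[0,1]$, with the supremum norm, form a convex space with $\alpha=1$ [18]. The table gives the resulting errors. The first three rows omit logarithmic factors.

| Memory design | Smallest replay-gradient error |
|---|---|
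| One fidelity, or any nonnegative scheme | $B^{-2/3}$ |
| Two fidelities with signed weights | $B^{-6/7}$ |
| Three fidelities with signed weights | $B^{-14/15}$ |
| CMR, and the best possible memory | $\asymp 1/(B\log B)$ |

Thus the dual-buffer idea of [1] can give a polynomial gain. The gain is obtained by replaying each precise sample as a correction to its own compressed version. Averaging the two decoded buffers cannot give it.

*Independent arrivals.* In [1], the samples are i.i.d. and the target is the population gradient. Our lower bounds hold in that model too, since a fixed stream can be resampled to produce i.i.d. arrivals. The root-mean-square upper bounds increase by at most $\operatorname{diam}(\mathcal X)/\sqrt N$.

*Training.* Suppose the joint objective is $\mu$-strongly convex and $\mu'$-smooth. Take $t$ gradient steps of size $1/\mu'$, each using an independent copy of the buffer. An exact step contracts by $1-\mu/\mu'$, and replay adds root-mean-square error at most $\sqrt{\mathcal E}/\mu'$. The final root-mean-square distance from the joint minimizer $v^\star$ is therefore at most
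$$(1-\mu/\mu')^t\|v_0-v^\star\|+\sqrt{\mathcal E}/\mu .$$
Conversely, the loss $\mu v^2/2-v\,g(x)$ has joint minimizer $\bar g/\mu$. The lower bounds therefore apply to trained parameters as well.

*Scope.* The results concern the worst Lipschitz gradient, and a narrower model family may need less memory. The gradient may depend on the stream, but not on the random choices of the buffer copy used to estimate it. Codebooks depend only on $\mathcal X$ and the budget and are not charged, whereas everything retained from the stream is charged, apart from its length. We do not bound the cost of constructing or searching optimal codebooks. Theorem 1(a) holds for any codebooks $T_0,\dots,T_L$ of the stated sizes, with $\gamma_m$ replaced throughout by their value in (3.1). Finally, CLAR passes stored latents directly to its classifier, while Theorems 2 and 3 concern codes that are decoded before replay.

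## 5 Conclusion

The functional $\Gamma$ determines how accurately a bounded memory can reproduce the Lipschitz gradients of a future model. A gated buffer of quantized samples attains this accuracy in one pass on every compact metric space. On convex spaces with polynomial metric entropy, attaining it requires a growing number of fidelities and negative replay weights. Whether these gains survive with learned codecs and nonconvex training remains to be tested.

# Appendix

## A Proof of Proposition 1

*Total gate weight.* Fix a sample $x$, and put $d_l=\rho(x,y_l)$ and $\Delta_l=\rho(y_l,y_{l-1})$. Since $y_{l-1}$ is nearest to $y_l$,
$$\Delta_l\le d_l+\rho(x,T_{l-1}),\qquad d_{l-1}\le2d_l+\rho(x,T_{l-1}).$$
Hence $S=\sum_{l=0}^L4^ld_l$ satisfies $S\le\gamma_m+S/2$. It follows that $\sum_{l=1}^L4^l\Delta_l\le S+4\gamma_m\le6\gamma_m$, so the fine gates of $x$ sum to at most $m+L\le2m$. If $A_l$ is the total weight inserted in tier $l$, then
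$$\sum_{l\ge1}A_l\le2mN.\tag{A.1}$$

*Fine tiers.* Before the final rounding, the numbers $q_l$ of full tokens satisfy $\sum_{l\ge1}16^lq_l\le2m$, by (A.1). Give a tuple of multisets the mass $\prod_l4^{-16^lq_l}$. Each feasible tuple has mass at least $4^{-2m}$. Summing the mass over all tuples shows that the number of feasible ones is at most
$$4^{2m}\prod_{l\ge1}(1-4^{-16^l})^{-|T_l|}\le4^{2m}\exp\Big(2m\sum_{l\ge1}2^{-16^l}\Big)\le2^{5m}.$$

*Coarse tiers.* The tier with parameter $k$ has at most $n_k$ full tokens from at most $2k$ codewords. Put $u_k=\log\max\{1,\varepsilon_k/(\beta_m\sqrt m)\}$. The tier needs
$$\log\binom{n_k+2k}{2k}\le2k\big(3+2\log(m/k)+2u_k\big)$$
bits. The $u_k$ are nonincreasing. If they are not all zero and $j\le m$ is the last index with $u_j>0$, then (3.2) gives
$$\sum_{i\le m}u_i\le\log\frac{\varepsilon_1\cdots\varepsilon_j}{(\beta_m\sqrt j)^j}\le m .$$
Summing over powers of two $k\le m$, we get $\sum_kku_k\le2\sum_{i\le m}u_i\le2m$. The coarse tiers therefore use $O(m)$ bits.

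*Partial tokens.* Their codewords and final rounding outcomes take $O(m+\log^2m)=O(m)$ bits. A coarse partial weight equals $N\bmod w_l$. The only counters needed during the pass are $N$ and the $L$ fine partial weights, each less than $w_l\le 2mN$. ∎

## B Proof of Theorem 1(a)

Write $v_l(y)=(g(y)-g(p_l(y)))/a_l(y)$. On stored codewords, $\|v_l\|\le s_l$, where $s_l=6\gamma_m/(m4^l)$ in fine tiers and $s_l=\varepsilon_k$ in coarse tiers.

Merges and final roundings preserve the conditional mean of the weighted sum of $v_l$ over a tier. Telescoping (3.3) therefore gives $\mathbb E\hat g=N^{-1}\sum_ig(y_L(x_i))$. Since $\rho(x,T_L)\le\gamma_m/4^L$, the squared bias is at most $\gamma_m^2/m$.

A merge of weights $a,b$ adds a martingale increment with second moment $ab\|v_l(y)-v_l(y')\|^2\le4ab\,s_l^2$. It also raises the sum of squared weights by $2ab$. That sum is at most $w_lA_l$ after the last merge. All merges in tier $l$ thus contribute variance at most $2s_l^2w_lA_l$. The final rounding contributes at most $s_l^2w_lA_l$.

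The tiers use independent randomness. By (A.1), the fine tiers contribute at most
$$\frac3{N^2}\sum_{l\ge1}\frac{36\gamma_m^2}{m^216^l}\cdot2\cdot16^lN\cdot A_l\le\frac{432\gamma_m^2}{m}$$
to the variance of $\hat g$. A coarse tier with $w_l=1$ is exact. Otherwise $w_l<2N/n_k$, and the tier contributes at most $4\varepsilon_k^2/n_k\le4\beta_m^2k/m$. These terms sum to at most $8\beta_m^2$. ∎

## C Proof of Theorem 1(b)

Fix a $B$-bit scheme whose error for real-valued $g$ is $\mathcal E<\infty$. Part (b) follows from Lemma 2, which handles $\beta_m$, and Lemmas 3 and 5, which together handle $\gamma_m$.

### C.1 Reduction to Vector Recovery

**Lemma 1.** Let $S\subset\mathcal X$ be finite, and let $\Phi:S\to\mathbb R^d$ satisfy $\|\Phi(x)-\Phi(y)\|_1\le\rho(x,y)$. There is a function $\hat\Phi$ of $(\mathcal M,N,\omega)$ such that $\mathbb E\|\hat\Phi-\bar\Phi\|_2^2\le\mathcal E$ for every stream in $S$, where $\bar\Phi$ is the stream average of $\Phi$.

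*Proof.* For $\xi\in\{\pm1\}^d$, the function $g_\xi(x)=\min_{y\in S}\{\langle\xi,\Phi(y)\rangle+\rho(x,y)\}$ is 1-Lipschitz and equals $\langle\xi,\Phi\rangle$ on $S$. Put $\hat\Phi=\mathbb E_\xi[\xi\,\hat g_\xi]$, with $\xi$ uniform. Bessel's inequality gives
$$\|\hat\Phi-\bar\Phi\|_2^2\le\mathbb E_\xi\big(\hat g_\xi-\langle\xi,\bar\Phi\rangle\big)^2 .$$
Take expectations over $\omega$. ∎

### C.2 The Volume Term

The next argument uses the product of spanning-tree edge lengths, as in Feige's tree volume [19].

**Lemma 2.** If $B\le m-1$, then $\mathcal E\ge c\beta_m^2$.

*Proof.* Fix $k\le m$ with $\varepsilon_k>0$. Choose $z_0,\dots,z_k$ greedily so that $z_i$ is at distance at least $\varepsilon_i$ from its predecessors. Let $\ell_1,\dots,\ell_k$ be the edge lengths of their minimum spanning tree.

If $\varepsilon_i>s$, then $z_0,\dots,z_i$ are pairwise more than $s$ apart. A subtree of length $\Lambda$ contains at most $1+2\Lambda/s$ such points, since a closed walk of length $2\Lambda$ visits them all. Deleting the edges longer than $s$ therefore gives
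$$\#\{i\le k:\varepsilon_i>s\}\le\#\{j:\ell_j>s\}+\frac2s\sum_{\ell_j\le s}\ell_j .$$
Integrate against $ds/s$ over $[s_0,\infty)$, with $s_0$ smaller than all the lengths involved. This yields $\prod_i\varepsilon_i\le e^{2k}\prod_j\ell_j$.

For $s\in2^{\mathbb Z}$, an *$s$-cluster* is a component of the graph that joins the $z_i$ at distance less than $s$. There are $1+\#\{j:\ell_j\ge s\}$ of them. In each $2s$-cluster, mark all but one of its $s$-clusters. This marks $\#\{j:s\le\ell_j<2s\}$ clusters at scale $s$, and $k$ in total.

Let $\Phi$ have the coordinate $\frac s4\mathbf 1_Q$ for each marked $s$-cluster $Q$. Points $x,y$ are separated only at scales $s\le\rho(x,y)$, and each such scale contributes at most $s/2$ to $\|\Phi(x)-\Phi(y)\|_1$. Hence Lemma 1 applies.

The masses of the marked clusters determine a probability vector on the $z_i$, by working down from the largest scale. The affine map from the masses of $z_1,\dots,z_k$ to these cluster masses thus has an invertible integer matrix, whose determinant is at least 1 in absolute value. The convex hull of the points $\Phi(z_i)$ consequently has volume
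$$V\ge\frac1{k!}\prod_j\frac{\ell_j}8\ge(8e^2k)^{-k}\,\varepsilon_1\cdots\varepsilon_k .$$

Draw $\theta$ uniformly from this hull, and choose an $N$-point stream with $\|\bar\Phi-\theta\|_2=O(1/N)$. Given $N$ and $\omega$, the estimate $\hat\Phi$ takes at most $2^{m-1}$ values. The Euclidean unit ball has volume at most $(2\pi e/k)^{k/2}$. Define $\eta$ by $2^m\eta^k(2\pi e/k)^{k/2}=V$. Then $\|\hat\Phi-\theta\|_2\ge\eta$ with probability at least $1/2$. Letting $N\to\infty$ gives
$$\mathcal E\ge\eta^2/2\ge c\,k^{-1}(2^{-m}\varepsilon_1\cdots\varepsilon_k)^{2/k}.\qquad∎$$

### C.3 A Direct-Sum Inequality for Forests

Put $J_l=4^{16^l}$ and $n=m/4$. A *tree* is a finite rooted tree whose leaves are distinct points of $\mathcal X$. Each internal node $v$ has a level $l(v)\in\{0,\dots,L-1\}$, exactly $J_{l(v)}$ children, and a scale $s(v)>0$. We require:

- **(T1)** Scales decrease by a factor of at least two at each step down a branch.
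- **(T2)** For each child $u$ of $v$, the leaves below $u$ are at distance at least $s(v)$ from all other leaves.
- **(T3)** Levels strictly increase down each branch.

The *value* of a tree is the minimum over its branches of $\sum_v4^{l(v)}s(v)$. By (T2), no scale exceeds the diameter of the set of leaves.

A *forest* consists of $n$ trees that satisfy (T2) with "all other leaves" ranging over the whole forest. Its value is the least value of its trees. Let $\tau_m$ be the supremum of these values, or zero if there is no forest.

**Lemma 3.** If $B\le m/192$, then $\mathcal E\ge\tau_m^2/(3072\,m)$.

*Proof.* Take a forest of value at least $t>0$. Replace each scale by $\min\{s(v),t4^{-l(v)}\}$. This preserves (T1)–(T3) and keeps the value at least $t$.

*Groups.* In tree $j$, follow uniformly random children from the root. Let $R_{j,l}$ be the scale of the level-$l$ node met, or zero if none is met. Then $R_{j,l}\le t$ and $\sum_l4^lR_{j,l}\ge t$.

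Separately for each $l$, greedily form disjoint groups $G$ of trees such that
$$t4^l\le\sum_{j\in G}\mathbb ER_{j,l}\le2t4^l,$$
leaving a remainder whose sum is less than $t4^l$. Let $N_l$ be the number of groups, and regard groups of different levels as distinct. Then $nt\le t\sum_l16^l(2N_l+1)$. Since $\sum_{l<L}16^l\le m/15$,
$$\sum_l16^lN_l\ge m/12.\tag{C.1}$$

*The stream.* Number the children of each level-$l$ node by $\mathbb Z_{J_l}$. Draw independent uniform elements of $\mathbb Z_{J_l}$: a symbol $\sigma_G$ for each level-$l$ group, and a shift $\pi_{j,l}$ for each tree. At a level-$l$ node of tree $j$, take the child $\sigma_G+\pi_{j,l}$, where $G$ is the level-$l$ group containing $j$. If there is no such group, take the child $\pi_{j,l}$. The stream consists of the $n$ leaves reached.

Because of the shifts, the $n$ branches are independent and choose children uniformly. Use them to realize the $R_{j,l}$. For a level-$l$ group, $W_G=\sum_{j\in G}R_{j,l}$ then has variance at most $t\,\mathbb EW_G\le(\mathbb EW_G)^2$. The Paley–Zygmund inequality gives
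$$\Pr(W_G\ge t4^l/2)\ge1/8.\tag{C.2}$$
By (T3), $W_G$ is determined by $\pi$ and the symbols of lower levels.

*The features.* Give each level-$l$ group a block of unit vectors $\mathbf e_{G,i}$, $i\in\mathbb Z_{J_l}$. For a leaf $x$ of tree $j$, define
$$\Phi(x)=\frac14\sum_{v\text{ above }x}s(v)\,\mathbf e_{G,\;i-\pi_{j,l(v)}}.$$
Here $i$ is the child of $v$ leading to $x$, and $G$ is the level-$l(v)$ group containing $j$. Terms without a group are omitted.

For two leaves $x,y$, the terms on the common part of their branches cancel. Every other term has $s(v)\le\rho(x,y)$ by (T2). By (T1), these scales sum to at most $2\rho(x,y)$ on each branch. Lemma 1 therefore applies for each fixed $\pi$. Block $G$ of $\bar\Phi$ equals $(W_G/m)\,\mathbf e_{G,\sigma_G}$.

*Information.* Order the groups by increasing level. Let $Y_G$ consist of $\pi$, $\omega$, and the symbols preceding $\sigma_G$. Put $I_G=I(\sigma_G;\mathcal M\mid Y_G)$. The chain rule gives $\sum_GI_G\le B$.

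Guess $\sigma_G$ by a largest coordinate of $\hat\Phi$ in block $G$. A wrong guess forces squared error at least $W_G^2/(2m^2)$ in that block. Given $Y_G=y$, the symbol is uniform, and $\log J_l=2\cdot16^l\ge2$. By Fano's inequality, the guess is wrong with conditional probability at least
$$\frac12-\frac{I(\sigma_G;\mathcal M\mid Y_G=y)}{2\cdot16^l}.$$
The event in (C.2) is determined by $Y_G$. Integrating over it shows that the expected squared error in block $G$ is at least
$$\frac{t^216^l}{8m^2}\Big(\frac1{16}-\frac{I_G}{2\cdot16^l}\Big)=\frac{t^2}{16m^2}\Big(\frac{16^l}8-I_G\Big).$$
The coefficient of $I_G$ is the same at every level. Summing over the groups and using (C.1),
$$\mathcal E\ge\frac{t^2}{16m^2}\Big(\frac m{96}-B\Big)\ge\frac{t^2}{3072\,m}.\qquad∎$$

### C.4 Extracting a Forest

For nonempty $A\subset\mathcal X$, let $\tau(A)$ be the supremum of the values of single trees with leaves in $A$. The next lemma follows the partitioning method of [16].

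**Lemma 4.** Every finite nonempty $A$ has subsets $S_l(A)$ with $|S_l(A)|\le2^{16^l}$ such that
$$\sum_{l=0}^L4^l\rho(x,S_l(A))\le C\big(\operatorname{diam}A+\tau(A)\big)\quad\text{for all }x\in A.$$

*Proof.* Define $\tau'$ like $\tau$, but without (T3). We first show that $\tau'\le2\tau$. Working down from the root, replace a node by one of its child subtrees whenever its level does not exceed that of every retained ancestor. On a surviving branch, (T1) shows that the nodes removed between a retained node $v$ and the next one contributed at most $4^{l(v)}s(v)$. At least half the value remains.

Let $h(i)=\max\{4^l:0\le l<L,\ J_l\le i\}$, with $h(i)=0$ for $i<4$. Then
$$\sqrt{\min\{\log i,m\}}\le6(1+h(i)).\tag{C.3}$$

Assume $\operatorname{diam}A>0$, and put $r_k=16^{-k}\operatorname{diam}A$. The only cell at depth zero is $A$, with an arbitrary center. To split a cell $Q$ at depth $k-1$, put $\phi(y)=\tau'(Q\cap\mathrm{Ball}(y,r_k/8))$. Repeatedly choose an uncovered point $y_i\in Q$ that maximizes $\phi$. The uncovered points of $Q$ within $r_k$ of $y_i$ form the child with index $i$ and center $y_i$.

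Fix $x$, with cells $Q_k$ and indices $i_k$, and consider the splitting of $Q_{k-1}$. The sets $Q_{k-1}\cap\mathrm{Ball}(y_j,r_k/8)$, for $j\le i_k$, have diameter at most $r_k/4$ and mutual distance more than $3r_k/4$. Trees inside them can be joined under a root of scale $r_k/2$. Moreover, $\phi(y_j)\ge\phi(x)\ge\tau'(Q_{k+1})$, since $x$ was uncovered when $y_j$ was chosen and $\operatorname{diam}Q_{k+1}\le r_k/8$. Hence
$$\tau'(Q_{k-1})\ge\tfrac12r_kh(i_k)+\tau'(Q_{k+1}),$$
which also holds trivially when $h(i_k)=0$. Telescoping gives $\sum_kr_kh(i_k)\le8\tau(A)$.

Assign $Q_k$ the length $\lambda_k=\sum_{j=1}^k(2+2\log i_j)$. The sum of $2^{-\lambda}$ over all cells is at most $\sum_{k\ge0}(\pi^2/24)^k<2$. Let $S_l(A)$ consist of the centers of the cells with length at most $16^l-1$. It has at most $2^{16^l}$ points.

If $k$ is the first depth with $\lambda_k>16^l-1$, then $\rho(x,S_l(A))\le r_{k-1}$ and $16^l\le\min\{2\lambda_k,m\}$. Group the levels by this $k$ and apply (C.3):
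$$\sum_{l=0}^L4^l\rho(x,S_l(A))\le\frac43\sum_{k\ge1}r_{k-1}\sqrt{\min\{2\lambda_k,m\}}\le C\sum_{k\ge1}r_k\sum_{j\le k}(1+h(i_j)).$$
Exchanging the sums bounds this by $C\sum_jr_j(1+h(i_j))\le C(\operatorname{diam}A+\tau(A))$. ∎

**Lemma 5.** $\gamma_m\le C\tau_m$.

*Proof.* We may assume that $\mathcal X$ is finite. Indeed, a finite $\eta$-net $\mathcal X'$ satisfies $\gamma_m(\mathcal X)\le\gamma_m(\mathcal X')+4^{L+1}\eta$, and its forests are forests in $\mathcal X$.

Fix $t>\tau_m$. Forests of depth one show that, for $l<L$,
$$\text{if }nJ_l\text{ points are pairwise at least }s\text{ apart, then }4^ls<t.\tag{C.4}$$

*The first codebook.* Let $R(x)$ be the least radius with $\tau(\mathrm{Ball}(x,R(x)))>t$, or infinity if there is none. Scan the points with finite $R(x)$ in increasing order of $R(x)$. Add $x$ to a set $Z$ if it is more than $4R(x)$ from all points already added.

For distinct $z,z'\in Z$, the corresponding balls are more than $2\max\{R(z),R(z')\}$ apart. This exceeds every scale of a tree inside either ball. If $|Z|\ge n$, these balls would contain a forest of value greater than $t$. Thus $|Z|<n$.

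Let $Z'$ be a maximal set with pairwise distances greater than $t$. By (C.4), $|Z'|<nJ_0=m$. Put $T_0=Z\cup Z'$ and $d(x)=\rho(x,T_0)$. Then $|T_0|\le2m$ and $d(x)\le\min\{t,4R(x)\}$. In particular,
$$\tau(\mathrm{Ball}(x,d(x)/5))\le t\quad\text{for every }x.$$

*The remaining codebooks.* Repeatedly choose an uncovered point $y_i$ that maximizes $d$, and cover $A_i=\mathrm{Ball}(y_i,d(y_i)/5)$. The first $i$ centers are pairwise more than $d(y_i)/5$ apart. Each $A_i$ satisfies $\operatorname{diam}A_i\le t$ and $\tau(A_i)\le t$. For $1\le l\le L$, set
$$T_l=T_0\cup\bigcup_{i\le nJ_{l-1}}S_{l-1}(A_i).$$
Its size is at most $2m+\frac m48^{16^{l-1}}\le m2^{16^l}$.

Suppose $x$ is first covered by $A_i$, so that $d(x)\le d(y_i)$. Let $p$ be the least nonnegative integer with $i\le nJ_p$, and put $p'=\min\{p,L\}$. Then $d(y_i)\le20t4^{-p'}$. For $p'=0$ this follows from $d\le t$, and otherwise it follows from (C.4) at level $p'-1$.

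The levels $l\le p'$ therefore contribute at most $\frac434^{p'}d(x)\le27t$ to the sum in (3.1). For $p'<l\le L$, the set $T_l$ contains $S_{l-1}(A_i)$, so these levels contribute at most $Ct$ by Lemma 4. Thus $\gamma_m\le Ct$. Let $t$ decrease to $\tau_m$. ∎

This completes the proof of Theorem 1(b).

## D Proof of Corollary 1

With $k_l=m2^{16^l}$, the definition (3.1) gives
$$\max_{l\le L}4^l\varepsilon_{k_l}\le\gamma_m\le\sum_{l\le L}4^l\varepsilon_{k_l}.\tag{D.1}$$
In each case below, $\Gamma(16m)\asymp\Gamma(m)$. Theorem 1 then gives $\mathcal E^\star(B)\asymp\Gamma(m)$ for $m\asymp B$. For bounded $B$, the upper bound is the trivial one, $\mathcal E^\star\le\varepsilon_1^2$.

(a) Volume comparison gives $k^{-1/D}\le\varepsilon_k\le3k^{-1/D}$. Hence $\beta_m\le Cm^{-1/2-1/D}$, and both sides of (D.1) have order $m^{-1/D}\sqrt{\min\{D,m\}}$.

(b) The geometric mean of $\varepsilon_1,\dots,\varepsilon_k$ has order $(\log2k)^{-\alpha}$, so $\beta_m\lesssim m^{-1/2}(\log m)^{-\alpha}$. The terms of (D.1) have order $4^l(\log m+16^l)^{-\alpha}$. For $\alpha<1/2$ they grow geometrically, which gives $\gamma_m\asymp m^{1/2-\alpha}$. For $\alpha>1/2$ they decay geometrically on both sides of $16^l\asymp\log m$, which gives $\gamma_m\asymp(\log m)^{1/2-\alpha}$.

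(c) Let $\mathcal X_1=\prod_{l\ge1}\{0,\dots,2^{16^l}-1\}$, with distance $4^{-l}$ between sequences that first differ at coordinate $l$. Let $\mathcal X_2$ consist of the sequences with at most one nonzero coordinate. Each space contains $2^{16^l}$ points at mutual distance $4^{-l}$. Truncation after coordinate $l$ covers each with at most $2^{2\cdot16^l}$ balls of radius $4^{-l-1}$. So both satisfy (4.1) with $\alpha=1/2$. In both, $\beta_m^2\lesssim1/m$ and, by (D.1), $1\lesssim\gamma_m\lesssim L$.

In $\mathcal X_1$, take any admissible codebooks and a uniformly random point $x$. Whenever $16^l\ge\log m$, a union bound gives $\rho(x,T_l)\ge4^{-l-1}$ with probability at least $1/2$. Hence $\gamma_m\gtrsim L$. In $\mathcal X_2$, let $T_l$ be the sequences supported on the first $l$ coordinates. This gives $\gamma_m\le1$. ∎

## E Proof of Theorem 2

*Upper bound.* Let $B$ be large. Put $\Lambda=B^{1/S_K}$, $b_i=\lceil\Lambda^{S_{i-1}}\rceil$, and $n_i=\lfloor B/(2Kb_i)\rfloor\ge1$. Let $U_i$ be an optimal cover with $2^{b_i}$ points, and form chains $y_K,\dots,y_1$ by nearest points. Tier $i$ stores $y_i$ for $n_i$ independent uniform draws from the stream.

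Estimate the mean of $g(y_1)$ from tier 1 and the mean of $g(y_{i+1})-g(y_i)$ from tier $i+1$, and add the estimates. Tier 1 contributes variance $O(\Lambda/B)$. Since $S_i=1+2\alpha S_{i-1}$, tier $i+1$ contributes $O(b_i^{-2\alpha}b_{i+1}/B)=O(\Lambda/B)$. The squared bias is $O(b_K^{-2\alpha})=O(\Lambda/B)$.

*Lower bound.* We apply Bakhvalov's random-sign argument [20] between each pair of adjacent tiers. Set $b_0=1$ and $b_{K+1}=B$, and fix $0\le i\le K$. Let $F=U_1\cup\dots\cup U_i$. The scheme evaluates $g$ at no more than $q=\lfloor KB/b_{i+1}\rfloor$ points outside $F$.

Choose $|F|+2q+2$ points that are pairwise at least $r=\varepsilon_{|F|+2q+1}$ apart. Their open balls of radius $r/2$ are disjoint, so $2q+2$ of these balls miss $F$. Use their centers $x_j$ as the stream. With independent uniform signs $\xi_j$, the function
$$g=\sum_j\xi_j\,(r/2-\rho(\cdot,x_j))_+$$
is 1-Lipschitz. Given $\omega$, at least $q+2$ of the signs affect no evaluated value. Therefore
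$$\mathcal E\ge\frac{r^2}{16(q+1)}\gtrsim(b_i+\log B)^{-2\alpha}\,\frac{b_{i+1}}B .$$
Thus $b_{i+1}\le\Lambda' b_i^{2\alpha}$ for every $i$, where $\Lambda'\asymp B\mathcal E(\log B)^{2\alpha}$. Induction gives $B=b_{K+1}\le(\Lambda')^{S_K}$, that is,
$$\mathcal E\gtrsim B^{-1+1/S_K}(\log B)^{-2\alpha}.\qquad∎$$

## F Proof of Theorem 3

The construction in Appendix E with $K=1$ is a nonnegative uniform reservoir and gives the upper bound.

For the lower bound, suppose $\mathcal E\le\delta^2$ with $\delta$ small. We show that $\hat\nu$ must lie close to the samples and must also spread over many of them.

*The stream.* Choose integers $n$ and $b$, and set
$$R=\varepsilon_n,\qquad\kappa=\frac R{8\operatorname{diam}\mathcal X},\qquad r=\frac{\kappa\,\varepsilon_{2^b}}2 .$$
By (4.1), we can ensure $R\ge4\delta\sqrt n$ and $r\ge2\delta$ with
$$n\asymp\delta^{-2}\log^{-2\alpha}(1/\delta),\qquad b\asymp\delta^{-1/\alpha}\log^{-1}(1/\delta).$$
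Take $z_1,\dots,z_n$ pairwise at least $R$ apart, and $u_1,\dots,u_{2^b}$ pairwise at least $\varepsilon_{2^b}$ apart. By convexity, $x_{j,a}=(1-\kappa)z_j+\kappa u_a$ lies in $\mathcal X$. Since $\rho(x_{j,a},z_j)\le R/8$ and $r\le R/16$, the open balls $O_{j,a}$ of radius $r$ around these points satisfy $O_{j,a}\subset\mathrm{Ball}(z_j,R/4)$. They are pairwise disjoint. The stream is $(x_{j,\sigma_j})_{j\le n}$, with independent uniform symbols $\sigma_j$.

*Closeness.* The function $g=\sum_j(r-\rho(\cdot,x_{j,\sigma_j}))_+$ is 1-Lipschitz and has $\bar g=r$. Nonnegativity gives $\hat g\le r\sum_j\hat\nu(O_{j,\sigma_j})$. Hence
$$\mathbb E\sum_j\hat\nu(O_{j,\sigma_j})\ge1-\delta/r\ge1/2.\tag{F.1}$$

*Spread.* Let $\phi_j=\min\{R/4,(R/2-\rho(\cdot,z_j))_+\}$. Every signed sum $\sum_j\xi_j\phi_j$ is 1-Lipschitz. Averaging the error bound over the signs gives
$$\mathbb E\sum_j\Big(\int\phi_j\,d\hat\nu-\frac R{4n}\Big)^2\le\delta^2 .$$
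Put $P_j=\sum_a\hat\nu(O_{j,a})$. Nonnegativity gives $0\le P_j\le(4/R)\int\phi_j\,d\hat\nu$, so
$$\Big(\mathbb E\sum_jP_j^2\Big)^{1/2}\le\frac{4\delta}R+\frac1{\sqrt n}\le\frac2{\sqrt n}.\tag{F.2}$$

*Information.* Guess $\sigma_j=a$ with probability $\hat\nu(O_{j,a})/P_j$, or uniformly if $P_j=0$. Let $s_j\in[0,1]$ be the probability assigned to the true symbol. By (F.1), the Cauchy–Schwarz inequality, and (F.2),
$$\frac14\le\Big(\mathbb E\sum_js_jP_j\Big)^2\le\frac4n\,\mathbb E\sum_js_j .$$
Fano's inequality gives $b\,\mathbb Es_j\le I(\sigma_j;\mathcal M\mid\omega)+1$. Because the symbols are independent, these mutual informations sum to at most $B$. Therefore
$$B\ge n\Big(\frac b{16}-1\Big)\gtrsim\delta^{-2-1/\alpha}\log^{-1-2\alpha}(1/\delta).$$
For large $B$, this inequality fails at $\delta=B^{-\alpha/(1+2\alpha)}(\log B)^{-\alpha-1}$. Hence $\mathcal E>\delta^2$ for that $\delta$, which proves the theorem. ∎
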